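# Sharp Dimension Limits for Bootstrap Estimation of Selection Probability in Wald-Type Model Selection with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The KOO-Wald method of Sakurai, Fujikoshi and Yamada keeps a variable when its Wald statistic exceeds $n^{1/4}$ in absolute value. These authors estimate the selection probability by the bootstrap, and obtain asymptotic median unbiasedness for $k=O(n^a)$ coefficients with $a<1/2$. We determine how far this range can be extended. We assume Gaussian covariates, a linear predictor with fixed positive variance, $k\le n^a$ for some $a<1$, and a selection probability with a limit in $(0,1)$.

For the estimator used in their proof, which keeps the original standard error, the answer depends on the model. Median unbiasedness holds if and only if $k=o(n^{3/4})$ in logistic regression, and likewise in Cox regression with independent censoring and finite follow-up. It holds if and only if $k=o(n^{7/8})$ in Poisson regression, and it holds throughout the range in normal linear regression. We give the limit laws at the critical dimensions. A recentred estimator is asymptotically median unbiased throughout the range in all four models, and it attains a lower bound on the error of such estimators.

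*AMS 2000 Subject Classification:* primary 62F40; secondary 62J12, 62N02

*Key Words and Phrases:* KOO method, Bootstrap method, Selection probability, Median unbiasedness, Generalized linear model, Cox proportional hazards model

## 1. Introduction

In this paper, we ask how many explanatory variables a model can have before the bootstrap misjudges the probability that a given variable is selected. Knock-one-out (KOO) methods decide on each variable separately, starting from the full model (Bai et al., 2023). Sakurai, Fujikoshi and Yamada, cited below as SFY, introduced a version that compares each Wald statistic with $n^{1/4}$. Their Theorem 4.1 states that the bootstrap selection frequency is asymptotically median unbiased, under high-level assumptions and $k=O(n^a)$, $a<1/2$. They suggest that these conditions might be relaxed. Their simulations also show an unexplained ordering: the estimator performs best in linear regression, next best in Poisson regression, and worse in Cox and logistic regression.

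Positive results for the bootstrap in growing dimension include Mammen (1993) and Choudhury and Das (2026). The closest negative results concern $k$ proportional to $n$. In that regime the maximum likelihood estimator (MLE) is inflated in logistic regression (Sur and Candès, 2019; Zhao et al., 2022) and in Cox regression (Coolen et al., 2017; Zhang et al., 2022). El Karoui and Purdom (2018) and Clarté et al. (2024) analyse the failure of resampling there. Zhao and Candès (2022) argue heuristically, and show numerically, that the pairs bootstrap inflates the MLE further.

Limits taken at fixed $k/n$ do not answer our question. The threshold magnifies any relative inflation by $n^{1/4}$, so the inflation must be known to accuracy $o(n^{-1/4})$ while $k/n\to0$. We obtain this accuracy for both the sample and the resample. To our knowledge, the following boundaries and limit laws are new.

- Result 1: The critical dimension is $n^{3/4}$ for logistic and Cox regression and $n^{7/8}$ for Poisson regression. Linear regression has no critical exponent below $1$.
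- Result 2: Beyond the critical dimension, the selection probability can tend to $0$ while its estimate tends to $1$.
- Result 3: Recentring restores median unbiasedness for every $a<1$, and no median unbiased estimator is asymptotically more concentrated.
- Restriction: We work with Gaussian covariates and fixed signal strength, under C1–C4 below, in place of the high-level assumptions of SFY. Median unbiasedness is studied when the selection probability has a limit in $(0,1)$.

Our proofs use rotation invariance and the leave-one-out method, as in El Karoui et al. (2013) and Sur and Candès (2019). The first-order bias in generalized linear models is a growing-dimension form of the classical one (Cordeiro and McCullagh, 1991). It vanishes for Poisson slopes, and the exponent $7/8$ comes from the next term.

Section 2 fixes the notation, and Section 3 states the main result. Section 4 gives the corrected estimator and the lower bound. Section 5 treats recomputed standard errors, and Section 6 concludes. All proofs are in the Appendix.

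## 2. Notations and Preliminaries

We observe $n$ independent copies of a covariate vector $\boldsymbol x$ and a response. The linear predictor is $\eta=\alpha+\boldsymbol x^\top\boldsymbol\beta$, and the models are:

$$
\begin{aligned}
\text{Linear:}\quad & y\sim N(\eta,\sigma^2),\\
\text{Logistic:}\quad & y\sim \mathrm{Bern}(\pi),\quad \pi=1/(1+e^{-\eta}),\\
\text{Poisson:}\quad & y\sim \mathrm{Po}(e^{\eta}),\\
\text{Cox:}\quad & \text{cumulative hazard } \Lambda(s)e^{\eta}\text{ at time } s,\quad \alpha=0 .
\end{aligned}
$$

An intercept is fitted except in the Cox model, and $k$ is the number of fitted coefficients. The Cox model is fitted by partial likelihood, with Breslow's convention for ties.

Consider a slope $\beta_j$. Let $\widehat{\mathrm{se}}_j$ be its usual standard error, obtained from the observed information (and from the residual variance in the linear model). Put

$$
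T=\hat\beta_j/\widehat{\mathrm{se}}_j,\qquad d=n^{1/4},\qquad p=P(|T|>d).
$$

Draw $B$ resamples of size $n$ from the observations with replacement, and let $\hat\beta_{jb}^\#$ be the MLE in the $b$-th resample. The bootstrap estimator of $p$ is

$$
\hat p=\frac1B\sum_{b=1}^B I(|T_b^\#|>d),\qquad T_b^\#=\hat\beta_{jb}^\#/\widehat{\mathrm{se}}_j. \tag{2.1}
$$

A statistic is set to zero if the MLE does not exist uniquely. The form (2.1), with the original standard error, is the one in assumption B2 of SFY and in their proof. Their Section 4 can also be read as recomputing the standard error; see Section 5 below.

An estimator $\check p$ is *asymptotically median unbiased* if

$$
P(\check p\le p)\to\tfrac12\quad\text{and}\quad P(\check p\ge p)\to\tfrac12. \tag{2.2}
$$

We write $\Phi$ for the standard normal distribution function and $\xi$ for a standard normal variable.

## 3. Main result

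The quantities $k$, $j$, $\boldsymbol\beta$, $\Sigma$ and $B$ may depend on $n$. We use the following assumptions.

**C1** Covariates: $\boldsymbol x\sim N(0,\Sigma)$, where $\Sigma$ is any positive definite matrix.

**C2** Signal: $\alpha$, $\sigma^2>0$ and $\gamma^2=\boldsymbol\beta^\top\Sigma\boldsymbol\beta>0$ do not depend on $n$.

**C3** Dimension: $n\to\infty$, $B\to\infty$, and $3\le k\le n^a$ for some fixed $a<1$.

**C4** Cox model: $\Lambda$ is fixed and continuous. Follow-up ends at a fixed time $s_0$ with $0<\Lambda(s_0)<\infty$. The censoring time has a fixed law, is independent of the covariates and survival time, and is at least $s_0$ with positive probability.

Three constants enter the result. In the logistic model, let $v=\mathrm E[\pi(1-\pi)]$, and let $\mathrm E_*$ refer to the law of $\eta$ reweighted by $\pi(1-\pi)$. In the Cox model, let $F(s)$ be the probability of observing a failure by time $s$, let $v=F(s_0)$, and let $\mathrm E_s$ refer to the law of $\eta$ reweighted by $\exp\{\eta-\Lambda(s)e^\eta\}$. Define

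$$
A_L=\frac{\mathrm{Cov}_*(\eta,\pi)}{v\,\mathrm{Var}_*(\eta)},\qquad
A_C=\frac{\int_0^{s_0}\Lambda(s)\,\mathrm{Cov}_s(\eta,e^\eta)\,dF(s)}{v\int_0^{s_0}\mathrm{Var}_s(\eta)\,dF(s)},\qquad
A_P=e^{\gamma^2/2-\alpha}.
$$

All three are positive, since $\pi$ and $e^\eta$ increase strictly with $\eta$. Define $\Delta_n$ as follows.

| Model | Linear | Poisson | Logistic | Cox |
|---|---|---|---|---|
| $\Delta_n$ | $0$ | $A_P(k/n^{7/8})^2$ | $A_Lk/n^{3/4}$ | $A_Ck/n^{3/4}$ |

**Theorem 3.1.** *Assume C1–C4.*

*(i) If $p\to p_0\in(0,1)$ and $\Delta_n\to\Delta<\infty$, then*

$$
\hat p\xrightarrow{d}\Phi\{\Phi^{-1}(p_0)+\Delta+\xi\},\qquad P(\hat p\le p)\to\Phi(-\Delta).
$$

*(ii) If $p\to p_0\in(0,1)$ and $\Delta_n\to\infty$, then $\hat p\to1$ in probability.*

*(iii) If $\Delta_n\to\infty$, then for any $\Sigma$ and $j$ there are coefficients satisfying C2 for which $p\to0$ and $\hat p\to1$ in probability.*

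Passing to subsequences gives the exact range of validity.

**Corollary 3.2.** *Assume C1–C4 and $p\to p_0\in(0,1)$. Then $\hat p$ is asymptotically median unbiased*

- *always, in linear regression;*
- *if and only if $k=o(n^{7/8})$, in Poisson regression;*
- *if and only if $k=o(n^{3/4})$, in logistic and Cox regression.*

### 3.1. Comparison with Earlier Numerical Experiments

The following values are taken from Section 4.1 of SFY, for $n=1000$ and $k=50$.

| | Linear | Poisson | Cox | Logistic |
|---|---|---|---|---|
| $p$ | 0.47 | 0.87 | 0.47 | 0.05 |
| Median of $\hat p$ | 0.47 | 0.87 | 0.54 | 0.11 |

Those experiments use uniform covariates, so Theorem 3.1 does not cover them. Still, a visible bias occurs in the two models with exponent $3/4$, and it has the predicted sign.

## 4. Corrected Estimation of Selection Probabilities

The bias comes from a shift of the whole bootstrap distribution. It can therefore be removed without estimating $\Delta_n$. Let $T^\#_{\rm med}$ be a sample median of $T_1^\#,\dots,T_B^\#$, and put

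$$
\tilde p=\frac1B\sum_{b=1}^B I\big(|T_b^\#-T^\#_{\rm med}+T|>d\big).
$$

**Theorem 4.1.** *Assume C1–C4 and $p\to p_0\in(0,1)$. In all four models,*

$$
\tilde p=\Phi(|T|-d)+o_p(1)\xrightarrow{d}\Phi\{\Phi^{-1}(p_0)+\xi\}.
$$

*In particular, $\tilde p$ is asymptotically median unbiased.*

The quantity $\Phi(|T|-d)$ is the familiar estimate of a replication probability (Goodman, 1992). The theorem shows that it remains valid at dimensions where the bias of $\hat\beta_j$ exceeds its standard error.

The next result shows that the remaining error cannot be reduced. Its proof follows the testing argument of Pfanzagl (1970).

**Theorem 4.2.** *Assume C1–C4, and fix everything except the sequence $\boldsymbol\beta$. Let $\check p$ be a possibly randomized estimator satisfying (2.2) along every sequence $\boldsymbol\beta$ for which $p$ has a limit $p_0\in(0,1)$. Then, along each such sequence and for $0<p_-<p_0<p_+<1$,*

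$$
\limsup_{n\to\infty} P(p_-\le\check p\le p_+)\le
\Phi\{\Phi^{-1}(p_+)-\Phi^{-1}(p_0)\}-\Phi\{\Phi^{-1}(p_-)-\Phi^{-1}(p_0)\}.
$$

*The estimator $\tilde p$ attains the bound.*

At $p_0=1/2$, integrating this bound shows that the limiting root mean squared error is at least $1/\sqrt{12}\approx0.289$. This agrees with the standard deviation $0.29$ that recurs in the tables of SFY.

## 5. Extension: Recomputed Standard Errors

Suppose now that $T_b^\#$ uses the standard error computed from the $b$-th resample. In the logistic model, put

$$
R_*=\mathrm{Var}_*(\pi)-\mathrm{Cov}_*(\eta,\pi)^2/\mathrm{Var}_*(\eta).
$$

This is positive because $\pi$ is not linear in $\eta$.

**Theorem 5.1.** *Assume C1–C3 and $p\to p_0\in(0,1)$, and use recomputed standard errors. Redefine*

$$
\Delta_n=-\frac{R_*}{v}\,\frac{k}{n^{3/4}}\quad\text{(logistic)},\qquad
\Delta_n=-\frac{e^{\gamma^2}}2\,\frac{k}{n^{3/4}}\quad\text{(Poisson)}.
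$$

*In these two models, Theorem 3.1(i) holds when $\Delta_n$ has a finite limit, and $\hat p\to0$ in probability when $\Delta_n\to-\infty$. Thus (2.2) holds for $\hat p$ if and only if $k=o(n^{3/4})$. Theorem 4.1 remains true.*

Recomputing the standard error therefore reverses the sign of the bias, and it lowers the Poisson exponent from $7/8$ to $3/4$.

## 6. Concluding Remarks

For Gaussian covariates, fixed signal strength and a non-degenerate selection probability, we have found the exact polynomial range of dimensions in which the estimator (2.1) is asymptotically median unbiased. Recentring extends this range to every $a<1$ and needs no additional model fits. We have not treated non-Gaussian covariates, $\gamma\to0$ or $\gamma\to\infty$, dimensions $k=n^{1-o(1)}$, or recomputed standard errors in the linear and Cox models.

## Appendix: Proofs of the Limit Laws and the Lower Bound

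### A1 Reduction and Basic Bounds

**Coordinates.** Changing the sign of a covariate if necessary, assume $\beta_j\ge0$. Put

$$\rho=\beta_j\big/\{\gamma\sqrt{(\Sigma^{-1})_{jj}}\}\in[0,1].$$

Choose an orthogonal matrix $O$ such that $O\Sigma^{1/2}\boldsymbol\beta=(\gamma,0,\dots,0)^\top$ and the $j$-th column of $O\Sigma^{-1/2}$ is a positive multiple of $(\rho,\sqrt{1-\rho^2},0,\dots,0)^\top$. Write $O\Sigma^{-1/2}\boldsymbol x_i=(g_i,u_i)$, where $g_i\in\mathbb R$ and $u_i\in\mathbb R^q$. Then $q\ge k/3$ and $\eta_i=\alpha+\gamma g_i$. The law of the transformed data does not depend on $\rho$ or $\Sigma$.

Let $z_i=(1,g_i)^\top$, or $z_i=g_i$ in the Cox model, and let $x_i=(z_i,u_i)\in\mathbb R^k$. The matrices with rows $z_i$, $u_i$, $x_i$ are $Z$, $U$, $X$. In these coordinates, let $\hat h=(\hat\theta,\hat\delta)$ be the MLE minus the true parameter, and let $\hat\theta_g$ be its $g$-coordinate. Let $\hat H$ be the observed information, and put $V=n\hat H^{-1}$. If the MLE does not exist uniquely, put $\hat h=0$ and $V=J^{-1}$, with $J$ defined below. Otherwise, by equivariance,

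$$
T=\frac{\sqrt n\{\rho(\gamma+\hat\theta_g)+\sqrt{1-\rho^2}\,\hat\delta_1\}}{\sqrt{\boldsymbol e^\top V\boldsymbol e}}, \tag{A.1}
$$

where $\boldsymbol e$ has entry $\rho$ at $g$, entry $\sqrt{1-\rho^2}$ at the first coordinate of $u$, and zeros elsewhere.

In the linear model we rescale so that $\sigma=1$. Estimating $\sigma$ multiplies $T$ and $T_b^\#$ by $1+O_p(n^{-1/2})$. This is negligible for statistics of order $n^{1/4}$, and we omit it.

**Weights.** We treat the sample and one resample together, by giving observation $i$ a weight $w_i$. For the sample, $w_i=1$ and $\nu_1=\nu_2=\nu_3=1$. For the resample, $w$ is multinomial and $(\nu_1,\nu_2,\nu_3)=(1,2,5)$, the moments of $\mathrm{Po}(1)$. Let $\mathcal A$ be generated by $Z$, the responses and $w$. Then $U$ is a standard Gaussian matrix independent of $\mathcal A$.

Regard the weighted log-likelihood as a concave function of perturbations $t\in\mathbb R^n$ of the linear predictors. Write $\psi(t)$ for its gradient and $-D(t)$ for its Hessian. In a generalized linear model with cumulant function $b$,

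$$
\psi_i(t)=w_i\{y_i-b'(\eta_i+t_i)\},\qquad D(t)=\mathrm{diag}\{w_ib''(\eta_i+t_i)\}.
$$

In this case put $\varepsilon_i=y_i-b'(\eta_i)$, $v=\mathrm E b''(\eta)$ and $J_0=\mathrm E[b''(\eta)zz^\top]$.

In the Cox model, let $Y_i$ and $N_i$ be the at-risk and counting processes. Integrals are over $[0,s_0]$. Put

$$
S_l(s,t)=\frac1n\sum_i w_iY_i(s)e^{\eta_i+t_i}g_i^l,\quad
F_n=\frac1n\sum_iw_iN_i,\quad
\varphi_i(s,t)=\frac{w_iY_i(s)e^{\eta_i+t_i}}{S_0(s,t)}.
$$

Then

$$
\psi_i(t)=w_iN_i(s_0)-\int\varphi_i\,dF_n,\qquad
D(t)=\int\{\mathrm{diag}(\varphi)-\varphi\varphi^\top/n\}\,dF_n .
$$

In this case put $\varepsilon_i=N_i(s_0)-\int Y_ie^{\eta_i}d\Lambda$ and $J_0=\int\mathrm{Var}_s(g)\,dF$. The function $\bar S(s)=\mathrm E[Y(s)e^\eta]$ is bounded away from zero, and $dF=\bar S\,d\Lambda$.

In all models $\mathrm E[\varepsilon\mid g]=0$ and $\mathrm E\varepsilon^2=v$. We put $J=\mathrm{diag}(J_0,vI_q)$.

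**Orders.** We use the stochastic domination notation of random matrix theory. Write $W\prec c_n$, or $W=O_\prec(c_n)$, if $P(|W|>n^cc_n)\le n^{-L}$ for all $c,L>0$ and all large $n$. "With high probability" means with probability at least $1-n^{-L}$, for every $L$ and all large $n$. Such statements survive union bounds over polynomially many indices. Put

$$
\kappa=k/n,\qquad \omega_n=\sqrt\kappa\,n^{-1/4}+n^{-1/2},\qquad \zeta_n=\kappa^{3/2}+n^{-1/2}.
$$

By C3, both $\kappa$ and $d\omega_n$ are bounded by a negative power of $n$ for large $n$. Unmarked norms are Euclidean or operator norms.

**Basic bounds.** The variables $w_i,g_i,e^{|\eta_i|},\varepsilon_i$ have bounded moments of all orders, so they are $O_\prec(1)$. Let $f_i$ be a fixed function of $g_i$ and the $i$-th response, with all moments finite. Then

$$
n^{-1}\sum_iw_i^lf_i=\nu_l\,\mathrm Ef+O_\prec(n^{-1/2}),\qquad l=1,2. \tag{A.2}
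$$

Indeed, Rosenthal's inequality given $w$ reduces this to $f=1$. That case holds for independent Poisson weights, and multinomial weights arise from these by conditioning on an event of probability of order $n^{-1/2}$. By monotonicity and a grid of polynomial size, (A.2) holds uniformly in $s$ for $Y_i(s)f_i$ and $N_i(s)f_i$.

Let $M$ be a symmetric matrix and $f,f^\dagger$ be vectors, all $\mathcal A$-measurable, with $\|M\|\prec1$ and $\|f\|+\|f^\dagger\|\prec\sqrt n$. The Hanson–Wright inequality and a net argument (Vershynin, 2018) give

$$
\|U^\top MU-(\mathrm{tr}M)I_q\|+\|U^\top f\|\prec\sqrt{nk},\qquad
f^\top UU^\top f^\dagger=qf^\top f^\dagger+O_\prec(n\sqrt k). \tag{A.3}
$$

The Gaussian operator norm bound and a union bound give, simultaneously for all sets $I$ of rows,

$$
\|X_I\|\prec\sqrt{|I|}+\sqrt k. \tag{A.4}
$$

Uniformly over $\|t\|_\infty\le1$ and $f\in\mathbb R^n$, the formulas for $\psi$ and $D$ give

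$$
\|\psi(t)\|_\infty+\|D(t)\|\prec1,\quad \|D(t)-D(0)\|\prec\|t\|_\infty,\quad
|(D(0)f)_i|\prec|f_i|+\|f\|/\sqrt n. \tag{A.5}
$$

In the Cox model we use here that $S_0(s_0,0)\ge\bar S(s_0)/2$ with high probability, and that passing from $0$ to $t$ multiplies $\varphi_i$ by a factor between $e^{-2\|t\|_\infty}$ and $e^{2\|t\|_\infty}$.

Finally,

$$
\begin{gathered}
\max_i|\psi_i(0)-w_i\varepsilon_i|\prec n^{-1/2},\qquad \|Z^\top\psi(0)\|\prec\sqrt n,\\
\|X^\top\psi(0)\|\prec\sqrt{nk},\qquad \|X^\top D(0)X/n-J\|\prec\sqrt\kappa .
\end{gathered}\tag{A.6}
$$

The first bound is trivial except in the Cox model. There (A.2) and integration by parts give $\int_0^sdF_n/S_0(\cdot,0)=\Lambda(s)+O_\prec(n^{-1/2})$ uniformly in $s$. In the same way, $Z^\top D(0)Z/n=J_0+O_\prec(n^{-1/2})$ and $\mathrm{tr}D(0)/n=v+O_\prec(n^{-1/2})$ in every model. The other bounds now follow from (A.2) and (A.3).

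### A2 Localization and Concentration

Put $\hat t=X\hat h$ and $\hat\tau=q^{-1}\mathrm{tr}V_{uu}$, where $V_{uu}$ is the $u$-block of $V$.

**Lemma A.1.** *With high probability the MLE exists and is unique. Moreover,*

$$
\|\hat h\|+\|\hat t\|_\infty+\|\hat H/n-J\|\prec\sqrt\kappa,\qquad
\|\hat h-(nJ)^{-1}X^\top\psi(0)\|\prec\kappa. \tag{A.7}
$$

*In addition, $\|\hat\theta\|\prec\kappa+n^{-1/2}$ and*

$$
\sqrt n\,\hat\delta_1=\frac1{v\sqrt n}\sum_iw_i\varepsilon_iu_{i1}+O_\prec(\sqrt\kappa),\qquad
(V_{uu})_{11}=\hat\tau+O_\prec(n^{-1/2}). \tag{A.8}
$$

*Proof.* Let $[t]$ denote $t$ with every coordinate clipped to $[-\kappa^{1/4},\kappa^{1/4}]$. Put

$$
R(t)=\psi(t)-\psi(0)+D(0)t,\qquad \tilde\psi(t)=\psi(0)-D(0)t+R([t]).
$$

By (A.4)–(A.6), the map $h\mapsto h+(nJ)^{-1}X^\top\tilde\psi(Xh)$ has Lipschitz constant $O_\prec(\kappa^{1/4})$, which is at most $1/2$ with high probability. Its fixed point $\tilde h$ then satisfies

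$$
\|\tilde h-h\|\le2\|(nJ)^{-1}X^\top\tilde\psi(Xh)\|\quad\text{for every }h. \tag{A.9}
$$

Taking $h=0$ gives $\|\tilde h\|\prec\sqrt\kappa$.

Let $X^{(i)}$ be $X$ with $u_i$ replaced by zero. Since $\|X-X^{(i)}\|\prec\sqrt k$, the same argument gives a fixed point $h^{(i)}=(\theta^{(i)},\delta^{(i)})$ for $X^{(i)}$, of norm $O_\prec(\sqrt\kappa)$. (Put $h^{(i)}=0$ if this map is not a contraction.) This point is independent of $u_i$, so

$$|u_i^\top\delta^{(i)}|+|z_i^\top\theta^{(i)}|\prec\sqrt\kappa.$$

From $\tilde\psi(t)=\psi([t])-D(0)(t-[t])$ and (A.5) we get $\tilde\psi_i(X^{(i)}h^{(i)})\prec1$. Since $X^{(i)\top}\tilde\psi(X^{(i)}h^{(i)})=0$ and $\tilde\psi$ has Lipschitz constant $O_\prec(1)$,

$$
\|X^\top\tilde\psi(Xh^{(i)})\|\prec\|X\|\,|u_i^\top\delta^{(i)}|+\|u_i\|\prec\sqrt k .
$$

By (A.9), $\|\tilde h-h^{(i)}\|\prec\sqrt k/n$. Hence $|x_i^\top\tilde h|\prec\sqrt\kappa$ for every $i$.

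Thus, with high probability, the clipping is inactive and $\tilde h$ solves the likelihood equation. By (A.5) and (A.6), the information at this point is $n\{J+O_\prec(\sqrt\kappa)\}$. Concavity shows that $\tilde h$ is the unique maximizer $\hat h$. The likelihood equation and $\|R(\hat t)\|\prec\sqrt\kappa\|\hat t\|\prec\kappa\sqrt n$ complete the proof of (A.7). The bound on $\hat\theta$ follows from (A.6).

The law of the data is invariant under rotations of the $u$-coordinates. Hence $\hat\delta-U^\top\psi(0)/(nv)$ is spherically distributed, and its first coordinate is $O_\prec(\kappa/\sqrt q)$. Together with the first bound in (A.6) and the independence of $U$ from $\mathcal A$, this gives the first part of (A.8).

Similarly, $(V_{uu})_{11}-\hat\tau$ has the law of $o^\top V_{uu}o-\hat\tau$, where $o$ is an independent uniform unit vector. This function of $o$ has mean zero and Lipschitz constant at most $2\|V_{uu}-v^{-1}I_q\|\prec\sqrt\kappa$. Concentration on the sphere bounds it by $O_\prec(\sqrt{\kappa/q})$. ∎

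Let $\bar\theta$, $\bar\sigma$ and $\bar\tau$ be medians of $\hat\theta$ (coordinatewise), $\|\hat\delta\|$ and $\hat\tau$. They are deterministic and do not depend on $\rho$.

**Lemma A.2.** *We have $\|\hat\theta-\bar\theta\|+\big|\|\hat\delta\|-\bar\sigma\big|+|\hat\tau-\bar\tau|\prec\omega_n$.*

*Proof.* The sample space is a product of $2n$ factors, namely the observations and the resampling indices. Fix a small $c>0$. Let $\mathcal E$ be the event on which (A.4)–(A.7) and the bounds on $w_i,g_i,e^{|\eta_i|},\varepsilon_i$ hold with the factor $n^c$, the MLE exists uniquely, and, in the Cox model, $S_0(s_0,0)\ge\bar S(s_0)/2$. This event has high probability. In this proof, $\lesssim$ hides a factor $n^{Cc}$ with $C$ an absolute constant.

Take two points of $\mathcal E$ that differ in at most $n^{1/2+c}$ factors, and mark the second by $\dagger$. Their weighted observations agree outside a set $I$ with $|I|\le2n^{1/2+c}$. Call a vector $f$ *small* if $\|f_I\|_\infty\lesssim1$ and $\|f_{I^c}\|\lesssim\sqrt n\,\omega_n$. Splitting the rows into $I$ and $I^c$ and using (A.4), we obtain for small $f$

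$$
\|X^\top f\|\lesssim n\omega_n,\qquad \|X^\top\mathrm{diag}(f)X\|_F\lesssim\sqrt k\,n\omega_n. \tag{A.10}
$$

Let $\psi^\circ$ and $D^\circ$ be obtained by setting the weights in $I$ to zero. The resulting reduced likelihood is common to the two points, and does not involve $t_I$.

In a generalized linear model, this deletion changes only entries indexed by $I$. In the Cox model it changes $S_0$, and $F_n$ in total variation, by $\lesssim n^{-1/2}$. It therefore changes $\psi_i$ and $\varphi_i$ for $i\notin I$ by $\lesssim n^{-1/2}$. The changes in these vectors are small. For the rank-one terms of the Cox information we use $\|X^\top\varphi\|\lesssim n$ and the first bound in (A.10). We obtain, at either point and for $\|t\|_\infty\le1$,

$$
\begin{gathered}
\|X^\top(\psi-\psi^\circ)\|\lesssim n\omega_n,\qquad
\|X^\top(D-D^\circ)X\|\lesssim k+n\omega_n,\\
\|X^\top(D-D^\circ)X\|_F\lesssim\sqrt k\,n\omega_n .
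\end{gathered}\tag{A.11}
$$

The first bound shows that the reduced score has norm $\lesssim n\omega_n$ at both $\hat h$ and $\hat h^\dagger$. On the segment from $\hat t$ to $\hat t^\dagger$ we have $\|t\|_\infty\lesssim\sqrt\kappa$. For small $c$ and large $n$, the second bound, (A.5) and (A.6) give $X^\top D^\circ(t)X\succeq nJ/2$ on this segment. Hence

$$\|\hat h-\hat h^\dagger\|\lesssim\omega_n,\qquad \|(\hat t-\hat t^\dagger)_{I^c}\|\lesssim\sqrt n\,\omega_n.$$

The diagonal of $D^\circ$ in a generalized linear model, and the vector $\varphi^\circ$ in the Cox model, are Lipschitz in $t_{I^c}$ with constant $\lesssim1$. They therefore change by a small vector between $\hat t$ and $\hat t^\dagger$. By (A.10) and (A.11), $\|\hat H-\hat H^\dagger\|_F\lesssim\sqrt k\,n\omega_n$. Consequently

$$|\hat\tau-\hat\tau^\dagger|\le q^{-1/2}\|V-V^\dagger\|_F\lesssim\omega_n.$$

We now use the following inequality (Talagrand, 1995, Proposition 2.1.1). In a product of $N$ probability spaces, the points at Hamming distance at least $m$ from a set $\mathcal B$ have probability at most $e^{-m^2/N}/P(\mathcal B)$.

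Let $W$ be a coordinate of $\hat\theta$, or $\|\hat\delta\|$, or $\hat\tau$, with median $\bar W$. The sets $\mathcal E\cap\{W\le\bar W\}$ and $\mathcal E\cap\{W\ge\bar W\}$ have probability at least $1/4$. With high probability, a random point lies in $\mathcal E$ and within distance $n^{1/2+c}$ of both sets. Then $|W-\bar W|\lesssim\omega_n$. Since $c$ is arbitrarily small, the lemma follows. ∎

### A3 Expansion of the Bias

**Lemma A.3.** *We have $\|\hat\delta\|^2=\nu_2\kappa/v+O_\prec(\zeta_n)$. For $\mathcal A$-measurable $f$ with $\|f\|_\infty\prec1$,*

$$
\begin{aligned}
\frac1n\sum_if_i\hat t_i&=\frac1n\sum_if_i\Big(z_i^\top\hat\theta+\frac\kappa vw_i\varepsilon_i\Big)+O_\prec(\zeta_n),\\
\frac1n\sum_if_i\hat t_i^2&=\frac{\nu_2\kappa}{v}\cdot\frac1n\sum_if_i+O_\prec(\zeta_n).
\end{aligned}
$$

*Proof.* By (A.3) and (A.7), replacing $\hat\delta$ by $U^\top\psi(0)/(nv)$ changes $\|\hat\delta\|^2$ and $f^\top U\hat\delta/n$ by $O_\prec(\kappa^{3/2})$. The second part of (A.3), with (A.2) and (A.6), then gives the first two claims. For the last claim, the terms containing $\hat\theta$ are $O_\prec(\sqrt\kappa\|\hat\theta\|)=O_\prec(\zeta_n)$. Apply (A.3) with $M=\mathrm{diag}(f)$ to the remaining term. ∎

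**Lemma A.4.** *In the logistic and Cox models, with $A=A_L$ and $A=A_C$ respectively,*

$$\bar\theta_g=\gamma\nu_2A\kappa+O_\prec(\zeta_n).$$

*In the linear model we may take $\bar\theta_g=0$.*

*Proof.* In the linear model $\hat\theta$ is symmetric about zero. In the other models it suffices to expand $\hat\theta_g$, since an expansion with a deterministic main term passes to the median.

In a generalized linear model, expand $Z^\top\psi(\hat t)/n=0$ to second order in $\hat t$. The remainder is $O_\prec(\kappa^{3/2})$. Lemma A.3, (A.2) and $\mathrm E[\varepsilon\mid g]=0$ give

$$
\hat\theta=-\frac{\nu_2\kappa}{2v}J_0^{-1}\boldsymbol c+O_\prec(\zeta_n),\qquad \boldsymbol c=\mathrm E[zb'''(\eta)]. \tag{A.12}
$$

In the logistic model $-b'''/2=(\pi-\frac12)b''$. Thus $-J_0^{-1}\boldsymbol c/2$ is the least squares coefficient vector of $\pi-\frac12$ on $z$ under $\mathrm E_*$. Its $g$-coordinate is $\gamma\,\mathrm{Cov}_*(\eta,\pi)/\mathrm{Var}_*(\eta)$, as required.

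In the Cox model, the martingale property gives

$$\mathrm E[\varepsilon Y(s)\mid g]=-\Lambda(s)e^\eta\,\mathrm E[Y(s)\mid g].$$

Expand $e^{\hat t_i}$ to second order, and apply Lemma A.3 to $f_i=w_iY_i(s)e^{\eta_i}g_i^l$ for $l=0,1$. As $s$ varies, only $O(n)$ such vectors occur. Uniformly in $s$, we get

$$
S_l(s,\hat t)=\bar S(s)\,\mathrm E_s\Big[g^l\Big\{1+\frac{\nu_2\kappa}{2v}+\hat\theta g-\frac{\nu_2\kappa}v\Lambda(s)e^\eta\Big\}\Big]+O_\prec(\zeta_n),
$$

where $\hat\theta$ is held fixed in the expectation. Therefore

$$
\frac{S_1(s,\hat t)}{S_0(s,\hat t)}=\mathrm E_sg+\hat\theta\,\mathrm{Var}_s(g)-\frac{\nu_2\kappa}v\Lambda(s)\mathrm{Cov}_s(g,e^\eta)+O_\prec(\zeta_n).
$$

By the likelihood equation, the integral of the left side against $dF_n$ equals

$$n^{-1}\sum_iw_iN_i(s_0)g_i=\int\mathrm E_sg\,dF+O_\prec(n^{-1/2}).$$

The deterministic functions of $s$ in the expansion are smooth functions of $\Lambda(s)$, so they have bounded variation. Replacing $dF_n$ by $dF$ in their integrals costs $O_\prec(n^{-1/2})$. Solving for $\hat\theta$ and using $\eta=\gamma g$ gives the claim. ∎

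In the Poisson model $J_0^{-1}\boldsymbol c=(1,0)^\top$, so the main term of (A.12) affects only the intercept. To find the next term we need a leave-one-out formula. Write $\hat\psi_i=\psi_i(\hat t)$, $\hat D_i=D_{ii}(\hat t)$ and

$$\ell_i=x_i^\top(\hat H-\hat D_ix_ix_i^\top)^{-1}x_i.$$

**Lemma A.5.** *In the logistic and Poisson models, $\ell_i=\kappa\hat\tau+O_\prec(\sqrt k/n)$ for every $i$. Moreover,*

$$
\hat t_1=z_1^\top\bar\theta+\bar\sigma G+\lambda\hat\psi_1+O_\prec(\omega_n),\qquad\lambda=\kappa\bar\tau,
$$

*where $G$ is standard normal and independent of $(z_1,y_1,w_1)$.*

*Proof.* Let $h^-=(\theta^-,\delta^-)$ and $H_-$ be the analogues of $\hat h$ and $\hat H$ after setting $w_1=0$. This change preserves (A.5) and (A.6), so Lemma A.1 applies to them. They are independent of $(x_1,y_1)$. For $l\ne1$ it follows that

$$|x_l^\top H_-^{-1}x_1|\prec\|H_-^{-1}x_l\|\prec\sqrt k/n.$$

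The score of observations $2,\dots,n$ equals $-x_1\hat\psi_1$ at $\hat h$. At $h^-+H_-^{-1}x_1\hat\psi_1$, Taylor's formula shows that it equals $-x_1\hat\psi_1+X^\top f$ with $\|f\|_\infty\prec k/n^2$. Here $\|X^\top f\|\prec\kappa$. Between these two points the information is at least $nJ/2$ with high probability. Thus

$$
\|\hat h-h^--H_-^{-1}x_1\hat\psi_1\|\prec\kappa/n. \tag{A.13}
$$

In particular, $\|\hat h-h^-\|$ and $\max_{l\neq1}|x_l^\top(\hat h-h^-)|$ are $O_\prec(\sqrt k/n)$. It follows that

$$\|(\hat H-\hat D_1x_1x_1^\top)^{-1}-H_-^{-1}\|\prec\sqrt k/n^2.$$

Restoring the rank-one term changes the trace of the $u$-block of the inverse by $O_\prec(1/n)$. The Hanson–Wright inequality gives $x_1^\top H_-^{-1}x_1=\mathrm{tr}(H_-^{-1})_{uu}+O_\prec(\sqrt k/n)$. Hence both $x_1^\top H_-^{-1}x_1$ and $\ell_1$ equal $\kappa\hat\tau+O_\prec(\sqrt k/n)$. Exchangeability gives the first claim.

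For the second claim, multiply the vector in (A.13) by $x_1^\top$ and apply Lemma A.2. Take $G=u_1^\top\delta^-/\|\delta^-\|$, or $G=u_{11}$ if $\delta^-=0$. ∎

**Lemma A.6.** *In the Poisson model,*

$$\bar\theta_g=\gamma(\nu_2^2-\nu_3/2)A_P\kappa^2+O_\prec(\kappa^{5/2}+\omega_n).$$

*Proof.* Drop the index $1$, and put $\mu=e^\eta$ and $M=\mu\exp(z^\top\bar\theta+\bar\sigma G)$. Lemma A.5 gives $\hat\psi=w(y-Me^{\lambda\hat\psi})+O_\prec(\omega_n)$. Since $\hat\psi\prec1$ and $\lambda\prec\kappa$, two substitutions yield

$$
\begin{aligned}
\hat\psi={}&w(y-M)-\lambda w^2M(y-M)\\
&+\lambda^2w^3\{M^2(y-M)-\tfrac12M(y-M)^2\}+O_\prec(\kappa^3+\omega_n).
\end{aligned}\tag{A.14}
$$

Let $\mathcal G$ be the event that the MLE exists uniquely and $\|\hat t\|_\infty\le1$. The likelihood equation and exchangeability give $\mathrm E[z\hat\psi 1_{\mathcal G}]=0$. Both $\hat\psi1_{\mathcal G}$ and the explicit terms of (A.14) have bounded moments of all orders. By the Cauchy–Schwarz inequality, we may therefore multiply (A.14) by $z$ and take expectations, keeping the same error bound.

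Put $\vartheta=\bar\theta+(\bar\sigma^2/2,0)^\top$. By (A.12) and Lemmas A.1 and A.3,

$$
\|\vartheta\|\prec\zeta_n,\qquad\bar\sigma^2=\nu_2\kappa/v+O_\prec(\zeta_n),\qquad\lambda=\kappa/v+O_\prec(\kappa^{3/2}).
$$

Given $z$, the variables $w$, $y$ and $M$ are independent. We have $\mathrm Ew^l=\nu_l+O(1/n)$ and

$$\mathrm E[M\mid z]=\mu e^{z^\top\vartheta},\qquad \mathrm E[M^2\mid z]=\mu^2e^{2z^\top\vartheta+\bar\sigma^2}.$$

Hence

$$
\begin{aligned}
\mathrm E[z(y-M)]&=-J_0\vartheta+O_\prec(\zeta_n^2),\\
\mathrm E[zM(y-M)]&=-\bar\sigma^2\,\mathrm E[z\mu^2]+O_\prec(\zeta_n),\\
\mathrm E[z\{M^2(y-M)-\tfrac12M(y-M)^2\}]&=-\tfrac12\mathrm E[z\mu^2]+O_\prec(\sqrt\kappa).
\end{aligned}
$$

Substituting these in the expectation of (A.14) gives

$$
\vartheta=(\nu_2^2-\nu_3/2)\frac{\kappa^2}{v^2}J_0^{-1}\mathrm E[z\mu^2]+O_\prec(\kappa^{5/2}+\omega_n).
$$

The vector $J_0^{-1}\mathrm E[z\mu^2]$ is the least squares coefficient vector of $\mu$ on $z$ under the law reweighted by $\mu$. Under this law $g\sim N(\gamma,1)$, so the slope is $\gamma e^{\alpha+3\gamma^2/2}$. Dividing by $v^2=e^{2\alpha+\gamma^2}$ gives $\gamma A_P$. ∎

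### A4 Proofs of Theorems 3.1, 4.1 and 4.2

From now on, $\#$ marks the resample and unmarked quantities refer to the sample. Put

$$
m_n=\frac{\sqrt n\,\rho(\gamma+\bar\theta_g)}{\sqrt{\bar\tau}},\qquad
r_n=\frac{\bar\theta_g^\#-\bar\theta_g}{\gamma+\bar\theta_g}.
$$

Resampling raises $\nu_2$ from $1$ to $2$, and it raises $\nu_2^2-\nu_3/2$ from $1/2$ to $3/2$. Lemmas A.4 and A.6 therefore give, in all four models,

$$
r_n\to0,\qquad dr_n=\Delta_n\{1+o(1)\}+o(1). \tag{A.15}
$$

If $d\rho\to\infty$ along a subsequence, then (A.1) and Lemma A.1 give $p\to1$ along it. We need therefore consider only $\rho=O(n^{-1/4})$. Then Lemmas A.1 and A.2 give

$$
\boldsymbol e^\top V\boldsymbol e=(V_{uu})_{11}+O_\prec(\rho\sqrt\kappa+\rho^2)=\bar\tau+O_\prec(\omega_n),\qquad\bar\tau\to1/v.
$$

Since $d\omega_n$ tends to zero at a polynomial rate, (A.1), (A.8) and Lemma A.2 yield

$$
T=m_n+\xi_n+o_p(1),\qquad T^\#=T+m_nr_n+\xi_n^\#+o_p(1), \tag{A.16}
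$$

where

$$\xi_n=(nv)^{-1/2}\sum_i\varepsilon_iu_{i1},\qquad \xi_n^\#=(nv)^{-1/2}\sum_i(w_i-1)\varepsilon_iu_{i1}.$$

The variables $\varepsilon_iu_{i1}$ are independent, with a common fixed law of mean $0$ and variance $v$. So $\xi_n\xrightarrow{d}\xi$. By the bootstrap central limit theorem for a mean with finite variance (Bickel and Freedman, 1981), the conditional distribution function of $\xi_n^\#$ given the data converges uniformly to $\Phi$ in probability.

Markov's inequality shows that the remainder in (A.16) is also negligible conditionally on the data. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function $\hat F_B$ of the $T_b^\#$ satisfies

$$
\sup_x|\hat F_B(x)-\Phi(x-T-m_nr_n)|=o_p(1). \tag{A.17}
$$

Both $m_n$ and $m_n(1+r_n)$ are eventually nonnegative, so the tails below $-d$ are negligible. We conclude that

$$
p=\Phi(m_n-d)+o(1),\qquad\hat p=\Phi(m_n-d+m_nr_n+\xi_n)+o_p(1). \tag{A.18}
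$$

*Proof of Theorem 3.1.* If $p\to p_0\in(0,1)$, then $m_n-d\to\Phi^{-1}(p_0)$ and $m_nr_n=dr_n+o(1)$. Parts (i) and (ii) follow from (A.15) and (A.18).

For (iii), note that every $\rho\in[0,1]$ is attained by some $\boldsymbol\beta$ satisfying C2. Choose $\rho$ so that $m_n=d(1-r_n/2)$. Then $m_n-d\to-\infty$, whereas $m_n-d+m_nr_n=dr_n(1-r_n)/2\to\infty$. Apply (A.18). ∎

*Proof of Theorem 4.1.* By (A.17), $T^\#_{\rm med}=T+m_nr_n+o_p(1)$. The empirical distribution function of the recentred statistics is thus uniformly within $o_p(1)$ of $\Phi(\cdot-T)$. The result follows from (A.16) and $m_n-d\to\Phi^{-1}(p_0)$. ∎

*Proof of Theorem 4.2.* Keep the coordinates of Section A1 for the given sequence. For fixed $c\neq0$, let $P_c$ be the law with linear predictor

$$\alpha+\gamma(g_i\cos\phi+u_{i1}\sin\phi),\qquad \phi=c/(\gamma\sqrt{nv}).$$

This preserves $\gamma$ and replaces $\rho$ by $\rho\cos\phi+\sqrt{1-\rho^2}\sin\phi$. Since $\bar\theta_g$ and $\bar\tau$ do not depend on $\rho$, the centre $m_n$ increases by $c+o(1)$. By (A.18), the selection probability under $P_c$ tends to $\Phi\{\Phi^{-1}(p_0)+c\}$.

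The likelihood ratio involves only $g_i$, $u_{i1}$ and the responses. These follow a fixed smooth one-parameter family in $\phi$, with score $\gamma\varepsilon_iu_{i1}$ at zero. Hence $\log(dP_c/dP)=c\xi_n-c^2/2+o_p(1)$. By the Neyman–Pearson lemma, a sequence of tests whose power under $P_c$ is at least $1/2+o(1)$ has size at least $\Phi(-|c|)+o(1)$.

If $c>\Phi^{-1}(p_+)-\Phi^{-1}(p_0)$, then (2.2) gives $\liminf P_c(\check p>p_+)\ge1/2$. Therefore $\liminf P(\check p>p_+)\ge\Phi(-c)$. Similarly, $\liminf P(\check p<p_-)\ge\Phi(c)$ if $c<\Phi^{-1}(p_-)-\Phi^{-1}(p_0)$. Letting $c$ tend to the two endpoints gives the bound. Theorem 4.1 shows that $\tilde p$ attains it. ∎

### A5 Proof of Theorem 5.1

Lemmas A.1 and A.2 also apply to $V^\#$. Hence (A.16)–(A.18) and the proof of Theorem 4.1 remain valid, with $r_n$ now defined by

$$
1+r_n=\frac{\gamma+\bar\theta_g^\#}{\gamma+\bar\theta_g}\sqrt{\bar\tau/\bar\tau^\#}.
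$$

It remains to prove (A.15) for the new $\Delta_n$. Taylor's formula, Lemma A.3 and (A.12) give

$$
\begin{aligned}
\frac1n\sum_i\hat D_i&=v+\frac{\nu_2\kappa}{2v}\big(\mathrm Eb^{(4)}-\boldsymbol c^\top J_0^{-1}\boldsymbol c\big)+O_\prec(\zeta_n),\\
\frac1n\sum_i\hat D_i^2&=\nu_2\mathrm E[(b'')^2]+O_\prec(\sqrt\kappa).
\end{aligned}
$$

By the Sherman–Morrison formula, $k=\mathrm{tr}(\hat H^{-1}\hat H)=\sum_i\hat D_i\ell_i/(1+\hat D_i\ell_i)$. Inserting Lemma A.5 and dividing by $kv\hat\tau$, we obtain

$$
\frac1{v\hat\tau}=1+2\nu_2K\kappa+O_\prec(\zeta_n+k^{-1/2}),\qquad
K=\frac{\mathrm Eb^{(4)}-\boldsymbol c^\top J_0^{-1}\boldsymbol c-2\mathrm E[(b'')^2]}{4v^2}. \tag{A.19}
$$

For small $k$ we use a different bound. Expanding $V$ about $J^{-1}$ gives

$$
\hat\tau=\frac1v-\frac1{v^2}\Big(\frac1n\sum_i\hat D_i\frac{\|u_i\|^2}q-v\Big)+O_\prec(\kappa).
$$

Replacing $\|u_i\|^2/q$ by $1$ costs $O_\prec(n^{-1/2})$. Indeed, $\hat D_i-D_{ii}(0)\prec\sqrt\kappa$, and the variables $\|u_i\|^2/q-1$ are $O_\prec(k^{-1/2})$ and are independent and centred given $\mathcal A$. Thus $\hat\tau=1/v+O_\prec(\kappa+n^{-1/2})$. In (A.19) we may therefore replace $k^{-1/2}$ by $\min(k^{-1/2},\kappa)\le n^{-1/3}$.

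Put $A=A_L$ in the logistic model and $A=0$ in the Poisson model. From (A.12) and (A.19),

$$r_n=(A+K)\kappa+O_\prec(\kappa^{3/2}+n^{-1/3}).$$

In the Poisson model, $\mathrm Eb^{(4)}=\boldsymbol c^\top J_0^{-1}\boldsymbol c=v$ and $\mathrm E[(b'')^2]=v^2e^{\gamma^2}$. Hence $A+K=-e^{\gamma^2}/2$.

In the logistic model, $b^{(4)}=b''(1-6b'')$ and $(1-2\pi)^2=1-4b''$. The number $\boldsymbol c^\top J_0^{-1}\boldsymbol c/v$ is the squared norm of the projection of $1-2\pi$ on the span of $z$ under $\mathrm E_*$. It therefore equals $1-4\mathrm E_*b''-4R_*$, and

$$K=(R_*-\mathrm E_*b'')/v.$$

Integration by parts gives $\mathrm E_*f'=\mathrm{Cov}_*(f,\,2\pi+\eta/\gamma^2)$ for smooth $f(\eta)$ with bounded derivative. Take $f=\pi-vA_L\eta$, which is uncorrelated with $\eta$ under $\mathrm E_*$. We get $\mathrm E_*b''-vA_L=2R_*$, so $A_L+K=-R_*/v$. This proves (A.15) in both models, and the theorem follows from (A.18). ∎
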